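# Tight limits on a priori optimization for the probabilistic maximum independent set problem under limited independence

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probabilistic maximum independent set problem, a graph on $n$ vertices is known in advance, a random set of vertices turns out to be present, and a fast modification strategy adapts a precomputed solution to this set. We determine how close this method can come to reoptimization when the presence events are $t$-wise independent. Our negative results assume NP ⊄ P/poly. They hold for every polynomial-time strategy, with arbitrary precomputed information of polynomial size.

When all vertices have the same fixed probability $p\in(0,1)$, deleting the absent vertices from a maximum independent set gives ratio $p$. For every $\varepsilon>0$ there is $\delta>0$ such that no strategy gives $p+\varepsilon$ on all $\delta n$-wise independent laws. When the probabilities are unrestricted and $t=n^\tau$ with $0\le\tau<1$, the best ratio is $\sqrt{t/n}$, up to a factor $n^\varepsilon$. For identical probabilities, $0<\tau<1$ and a large constant degree bound $\Delta$, it is $1/\sqrt\Delta$, up to a power of $\log\Delta$. The negative results do not cover fully independent presence.

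**Keywords:** a priori optimization, independent set, approximation, preprocessing, limited independence.

## 1 Introduction

A priori optimization [7] deals with an instance of which only a random part will have to be solved. A solution for the whole instance is computed once, and a *modification strategy* quickly adapts it to the part that occurs. The method replaces *reoptimization*, which solves that part from scratch, and the basic question is how much is lost by the replacement.

Murat and Paschos [18] brought the method to the maximum independent set problem. They define five strategies, U1 to U5, ranging from the deletion of absent vertices to greedy completion, and study the search for a good a priori solution under each. Every result of this kind concerns one strategy. It leaves open whether some more elaborate strategy would do much better. To address this, we let the strategy vary.

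A *law* $\mathcal D$ on a graph $G=(V,E)$ of order $n$ is a distribution of the set $I\subseteq V$ of present vertices. We write $p_v=\Pr[v\in I]$. The law is *$t$-wise independent* if any $t$ of the events $v\in I$ are mutually independent. Thus $t=1$ allows every law, and $t=n$ is the model of [18]. With $\alpha$ denoting the independence number, the value of reoptimization is
$$R=\mathbb E\,\alpha(G[I]).$$

**Definition 1.** An *a priori scheme* consists of

- an arbitrary map assigning to each pair $(G,\mathcal D)$ a string $\sigma$ of length polynomial in $n$;
- a polynomial-time, possibly randomized, algorithm U which receives $(G,\sigma,I)$ and returns an independent set of $G[I]$.

Its *functional* is the expected size of the returned set. The scheme has *ratio* $\rho$ on a class of instances if the functional is at least $\rho R$ on each of them.

**Remark 1.** Computing $\sigma$ is free. Each strategy of [18], supplied with its optimal a priori solution, is therefore a scheme. So is any polynomial strategy that stores polynomially many solutions or sampled scenarios. In our positive results $\sigma$ is just a maximal independent set together with the $p_v$, which we then assume to have polynomial length. We do not claim that this set can be found in polynomial time.

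We prove the following. All impossibility statements assume NP ⊄ P/poly.

1. **For a fixed probability, the simplest strategy is optimal.** If $p_v=p$ for all $v$, then U1 has ratio $p$. No scheme has ratio $p+\varepsilon$ on the $\delta n$-wise independent laws, for some $\delta=\delta(p,\varepsilon)>0$ (Theorem 3).
2. **For unrestricted probabilities, the threshold is $\sqrt{t/n}$.** A new strategy U6 has ratio $\sqrt{t/n}/(13\ln^2n)$ for $2\le t\le n$ (Theorem 2). For $t=n^\tau$ with $\tau<1$, no scheme has ratio $n^\varepsilon\sqrt{t/n}$ (Theorem 4). For $\tau>0$ and identical probabilities of order $n^{-\pi}$, with $0<\pi<1-\tau$, we also determine the exact exponent.
3. **For arbitrary laws, the threshold is $n^{-1/2}$.** It is reached by strategy U2 with the heaviest independent set, an a priori solution already proposed in [18] (Theorems 1 and 4).
4. **For a large constant degree bound $\Delta$, the threshold is $\Delta^{-1/2}$**, up to a power of $\log\Delta$. This holds for identical probabilities and $t=n^\tau$, $0<\tau<1$ (Theorems 2 and 5).

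Håstad's bound $n^{1-\varepsilon}$ for independent set [14] says nothing about schemes, because a scheme may solve $G$ in advance. The difficulty has to be carried by $I$, and any $t$ coordinates of $I$ must nevertheless be exactly independent. Our main construction encodes a formula in a law with these properties. Item 3 also shows that, for induced subgraphs of a graph known in advance, the exponent 1 in Håstad's theorem becomes $1/2$.

Hardness under preprocessing was studied for constraint satisfaction by Feige and Jozeph [13]. Austrin, Brown-Cohen and Håstad [3] extended Chan's theorem [10] to that setting, and their result is the one deep theorem that we use. A $\sqrt n$ threshold is known for sketching general subadditive functions [5]. That bound is information-theoretic and does not apply to a graph, which can be stored in full. Under full independence, online rules with no bound on running time come within a factor $O(\log n)$ of reoptimization [19], improved to $O(\log n/\log\log n)$ in [21]. Limited independence has been studied for online selection and contention resolution [9, 11, 23]. We know of no earlier tight bound, valid for all polynomial strategies, for the probabilistic independent set problem. Borrowed techniques are credited where they are used.

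In what follows, $\Gamma(v)$ is the set of neighbors of $v$, and $p(A)=\sum_{v\in A}p_v$. The functional of a strategy U with a priori solution $S$ is $E_S^{\mathrm U}$. A *$p$-random* set contains each element independently with probability $p$. For a sum $X$ of at most $K$ independent 0–1 variables, with $\mathbb EX=\mu$, we use the standard bounds
$$\Pr[X\ge x]\le2^{-x}\ \ (x\ge6\mu),\qquad \Pr[X\le\mu/2]\le \mathrm e^{-\mu/8},\qquad \Pr[X\ge\mu+\eta K]\le \mathrm e^{-2\eta^2K}. \tag{1}$$

## 2 The modification strategies and a preliminary result

The algorithm GREEDY repeatedly selects a vertex of minimum degree and deletes it together with its neighbors.

### 2.1 Strategies U1 and U2

These two strategies come from [18]. Strategy U1 returns $S\cap I$. Strategy U2 returns $S\cap I$, completed by running GREEDY on the present vertices that are neither in $S\cap I$ nor adjacent to it. Under every law,
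$$E_S^{\mathrm{U1}}=p(S),\qquad E_S^{\mathrm{U2}}\ge\max\{p(S),\Pr[I\neq\emptyset]\}. \tag{2}$$

### 2.2 Strategy U6

The *score* of a set $A\subseteq V$ is
$$s(A)=\frac{p(A)^2}{p(A)+\sum_{v\in A}p_v\,p(\Gamma(v)\cap A)},$$
with $s(A)=0$ if $p(A)=0$. Strategy U6 uses $S$ to select a set of high score, through a weighted form of the Kleitman–Winston procedure [16]. Ties are broken by a fixed order.

```
BEGIN (*U6(G,S)*)
  A_0 <- V;  j <- 0;
  WHILE A_j is not empty DO
    v_j <- a vertex v of A_j maximizing p(Γ(v) ∩ A_j);
    IF v_j ∈ S THEN A_{j+1} <- A_j \ ({v_j} ∪ Γ(v_j))
               ELSE A_{j+1} <- A_j \ {v_j};
    j <- j+1;
  OD
  A(S) <- a set of maximum score among A_0, ..., A_j;
  OUTPUT the larger of S ∩ I and GREEDY(G[A(S) ∩ I]);
END. (*U6*)
```

Only the output line depends on $I$.

### 2.3 A bound for the functional of U6

**Lemma 1.** *If the law is pairwise independent, then $E_S^{\mathrm{U6}}\ge\max\{p(S),s(A(S))\}$.*

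**Proof.** Only the second bound needs an argument. Let $G[A(S)\cap I]$ have $X$ vertices and $Y$ edges. Suppose that step $i$ of GREEDY deletes $d_i+1$ vertices. Each of these has degree at least $d_i$, so $\sum_i(d_i+1)=X$ and $\sum_i(d_i+1)^2\le X+2Y$. By the Cauchy–Schwarz inequality there are at least $X^2/(X+2Y)$ steps, where $0/0=0$.

By the same inequality, the expectation of this quantity is at least $(\mathbb EX)^2/\mathbb E(X+2Y)$. Under pairwise independence, this equals $s(A(S))$. ∎

## 3 Approximating reoptimization

### 3.1 Under arbitrary laws

**Theorem 1.** *Let $S$ be a maximal independent set of maximum weight $w=p(S)$. For every law,*
$$R\le2\sqrt{nw}\qquad\text{and}\qquad E_S^{\mathrm{U2}}\ge R/(2\sqrt n).$$

**Proof.** We may assume $w>0$. Set $\theta=\sqrt{w/n}$. An independent set contains at most $w/\theta$ vertices with $p_v\ge\theta$. The expected number of present vertices with $p_v<\theta$ is at most $n\theta$. This proves the first inequality.

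Apply it to the law conditioned on $I\ne\emptyset$. If $\zeta=\Pr[I\ne\emptyset]$, the conditioned law has probabilities $p_v/\zeta$ and reoptimization value $R/\zeta$. Hence $R\le2\sqrt{nw\zeta}$, and (2) concludes. ∎

### 3.2 Under $t$-wise independent laws

**Theorem 2.** *Let $n\ge3$. There is a maximal independent set $S$, depending only on $G$ and the $p_v$, such that every $t$-wise independent law with these probabilities, $2\le t\le n$, satisfies*
$$R\le13\ln^2n\,\sqrt{n/t}\;E_S^{\mathrm{U6}}.$$
*If all probabilities equal $p>0$ and the maximum degree is $\Delta$, then also*
$$R\le\min\Big\{\frac1p,\ 1+p\Delta,\ 13\ln^2n\cdot\max\Big(1,\frac{np}t\Big)\Big\}\,E_S^{\mathrm{U6}}.$$

The proof bounds $R$ by a union bound over containers, a method used for random vertex samples in [2, 8].

**Proof.** Choose $S$ maximizing $\max\{p(S),s(A(S))\}$ among the maximal independent sets, and let $g$ be this maximum. By Lemma 1 it suffices to bound $R$ in terms of $g$. Every independent set has weight at most $g$. Every set $A_j$ produced from any maximal independent set has score at most $g$. In particular $s(V)\le g$.

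If $g<1/2$, then $p(V)/(1+p(V))\le s(V)\le g$ gives $R\le p(V)\le2g$. Assume now that $g\ge1/2$, and put $\ell=4g\ln n$, so that $\ell>2$.

*Containers.* Run the loop of U6 with a maximal independent set $T$. Let $j$ be the first index with $p(A_j)\le2g$, and let $F=T\cap\{v_0,\dots,v_{j-1}\}$. Then $T\subseteq F\cup A_j$. Moreover $F$ determines $A_j$, since running the loop with $F$ reproduces the first $j$ steps.

For $i<j$, the choice of $v_i$ gives
$$g\ge s(A_i)\ge \frac{p(A_i)}{1+p(\Gamma(v_i)\cap A_i)},\qquad\text{hence}\qquad p(\Gamma(v_i)\cap A_i)\ge\frac{p(A_i)}g-1\ge\frac{p(A_i)}{2g}.$$
Each vertex of $F$ thus multiplies the remaining weight by at most $1-1/(2g)$. This weight starts at most $n$, and it exceeds $2g\ge1$ just before the last vertex of $F$ is chosen. So $|F|\le1+2g\ln n\le\ell$.

There are at most $n^\ell$ such sets $F$. We obtain a family $\mathcal A$ of at most $n^\ell$ sets, each of weight at most $2g$, such that for every $I$
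$$\alpha(G[I])\le\ell+X,\qquad X=\max_{A\in\mathcal A}|A\cap I|.$$

*First case: $4g\ln^2n\le t$.* Then $h=\lceil\ell\ln n\rceil\le t$. By $h$-wise independence, the expected number of ordered $h$-tuples of distinct present vertices in a given $A\in\mathcal A$ is at most $(2g)^h$. Therefore
$$\mathbb E\big[(X-h+1)_+^{\,h}\big]\le n^\ell(2g)^h.$$
Jensen's inequality gives $\mathbb EX\le h-1+2\mathrm eg$. Hence
$$R\le4g\ln n+4g\ln^2n+2\mathrm eg\le13g\ln^2n.$$

*Second case: $4g\ln^2n>t$.* By Theorem 1, $R/g\le2\sqrt{n/g}\le4\ln n\sqrt{n/t}$. For identical probabilities we also have $R/g\le np/g\le4\ln^2n\cdot np/t$.

Finally, for identical probabilities, $g\ge p\,\alpha(G)\ge pR$ and $g\ge s(V)\ge np/(1+p\Delta)\ge R/(1+p\Delta)$. ∎

## 4 From formulae to presence laws

### 4.1 Constraints with fixed variables

A random vector in $\mathbb F_2^k$ is *$d$-uniform* if any $d$ of its coordinates are independent unbiased bits. Equivalently, the Fourier coefficients of degrees $1,\dots,d$ of its distribution vanish. A subspace is $d$-uniform if its uniformly random element is.

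For $k\ge d\ge2$ there is a $d$-uniform subspace $P\subseteq\mathbb F_2^k$ with
$$|P|\le(2k)^d. \tag{3}$$
Indeed, take a field of characteristic 2 and size in $[k,2k)$. Evaluate the polynomials of degree less than $d$ at $k$ distinct points, and apply a fixed nonzero $\mathbb F_2$-linear form to each value.

We use the following theorem of Austrin, Brown-Cohen and Håstad [3], the universal factor graph version of [10]. For an assignment $y$ and a tuple $e$ of variables, $y|_e$ is the vector of values taken on $e$.

**Fact 1.** *Let $k\ge3$, let $P\subsetneq\mathbb F_2^k$ be a 2-uniform subspace, and let $\eta>0$. A polynomial-time algorithm maps each 3-CNF formula $\varphi$ of length $m$ to a list of constraints*
$$y|_{e_j}\in b_j+P,\qquad j=1,\dots,L,$$
*on $N$ Boolean variables, each $e_j$ being a tuple of $k$ distinct variables, with the following properties.*

- *$N$, $L$ and the tuples $e_j$ depend only on $m$. Only the vectors $b_j$ depend on $\varphi$.*
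- *If $\varphi$ is satisfiable, some assignment satisfies at least $(1-\eta)L$ constraints.*
- *Otherwise, no assignment satisfies more than $(|P|2^{-k}+\eta)L$ constraints.*

By repeating the list we may assume $L\ge m$. There are at most $2^m$ formulae of length $m$.

### 4.2 Conflict graphs

Let $f_1,\dots,f_K$ be $q$-tuples over a set $Y$ of variables, with repetitions allowed. Their *conflict graph* [12] has the vertices $(i,a)$ with $1\le i\le K$ and $a\in\mathbb F_2^q$. The vertices with first coordinate $i$ form a clique, called *cluster* $i$. Vertices $(i,a)$ and $(i',a')$ with $i\ne i'$ are adjacent if a position of $f_i$ and a position of $f_{i'}$ hold the same variable, and $a$ and $a'$ give it different values there.

For $y\in\mathbb F_2^Y$, the set $T_y=\{(i,y|_{f_i}):1\le i\le K\}$ is independent.

**Lemma 2.** *In a conflict graph, every vertex set $I$ satisfies $\alpha(G[I])\le|Y|+\max_y|T_y\cap I|$.*

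**Proof.** Let $T\subseteq I$ be independent. A variable mentioned by two vertices of $T$ receives the same value at all its occurrences in $T$. So at most $|Y|$ vertices of $T$ give two different values to one variable. The other vertices of $T$ lie in a common $T_y$. ∎

### 4.3 Masks

Let $J\subseteq\{1,\dots,K\}$ and $i\in J$. A position of $f_i$ is *private in $J$* if its variable occurs at no other position of the tuples indexed by $J$. The family is *$(t,d)$-expanding* if every nonempty $J$ with $|J|\le t$ contains an $i$ for which at most $d$ positions of $f_i$ are not private in $J$.

Deriving independence from expansion is a known technique; see [6, 17].

**Lemma 3.** *(a) Let $d\ge6$ be even. Fill the $Kq$ positions independently, each uniformly from some set of at least $c$ variables. If*
$$\frac{\mathrm eK}t\Big(\frac{q^2t}c\Big)^{d/2}\le\frac19, \tag{4}$$
*then the family is $(t,d)$-expanding with probability at least $7/8$.*

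*(b) Let the family be $(t,d)$-expanding. Let $z,u_1,\dots,u_K$ be independent, with $z$ uniform in $\mathbb F_2^Y$ and each $u_i\in\mathbb F_2^q$ $d$-uniform. Then any $t$ of the vectors $u_i+z|_{f_i}$ are independent and uniform.*

**Proof.** (a) Suppose that a set $J$ of size $j$ violates the definition. More than $dj$ of its positions are not private, so at least $h=dj/2$ positions repeat the variable of an earlier position of $J$. Given the earlier positions, a position does so with probability at most $qj/c$. The probability of a violation by $J$ is thus at most
$$\binom{qj}h\Big(\frac{qj}c\Big)^h\le\Big(\frac{q^2j}c\Big)^{dj/2},$$
because $2\mathrm e<d$. There are at most $(\mathrm eK/j)^j$ sets of size $j$, and $(\mathrm eK/j)(q^2j/c)^{d/2}$ increases with $j$. By (4), the total probability is at most $\sum_{j\ge1}9^{-j}=1/8$.

(b) Consider a nontrivial character of at most $t$ of these vectors. It is given by nonempty sets $W_i$ of positions, for $i$ in a nonempty set $J$ with $|J|\le t$. Choose $i\in J$ with at most $d$ positions that are not private in $J$.

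If $|W_i|\le d$, averaging the character over $u_i$ gives zero. Otherwise $W_i$ contains a private position. The corresponding bit of $z$ then occurs exactly once in the character, and averaging over this bit gives zero. All nontrivial characters have mean zero, which proves the claim. ∎

### 4.4 From a gap to a bound for all schemes

**Lemma 4.** *Suppose that for every large $m$ we have a graph $G_m$ of order $n\le m^{O(1)}$, numbers $p,t,\alpha_0,\alpha_1>0$, a random seed $\omega$, and a vertex set $I(\varphi,\omega)$ for each formula $\varphi$ of length $m$. Suppose that, for every fixed $\omega$, a circuit of size $m^{O(1)}$ computes $I(\varphi,\omega)$ from $\varphi$, and that:*

1. *for every $\varphi$, the law of $I(\varphi,\omega)$ is $t$-wise independent with identical probabilities $p$;*
2. *if $\varphi$ is satisfiable, $\mathbb E\,\alpha(G_m[I(\varphi,\omega)])\ge\alpha_1$;*
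3. *if $\varphi$ is unsatisfiable, $\Pr[\alpha(G_m[I(\varphi,\omega)])>\alpha_0]\le2^{-2m}$.*

*If some scheme has, for all large $m$, ratio $(\alpha_0+1)/\alpha_1$ on the $t$-wise independent laws on $G_m$ with identical probabilities $p$, then NP ⊆ P/poly.*

**Proof.** Call $\omega$ *good* if $\alpha(G_m[I(\varphi,\omega)])\le\alpha_0$ for every unsatisfiable $\varphi$. By condition 3, $\omega$ fails to be good with probability at most $2^{-m}\le1/(2n)$.

Let $\Phi$ be any nonempty set of satisfiable formulae of length $m$. Let $\mathcal D$ be the law of $I(\varphi,\omega)$ for $\varphi$ uniform in $\Phi$. On any $t$ vertices, all the laws being mixed have the same product distribution. So $\mathcal D$ is $t$-wise independent with identical probabilities $p$.

With its string $\sigma$ for $(G_m,\mathcal D)$, the scheme has functional at least $\alpha_0+1$. Its output has size at most $n$, so this size exceeds $\alpha_0$ with probability at least $1/n$. We can therefore fix a good $\omega$, and the coins of the strategy, so that the size exceeds $\alpha_0$ for at least a fraction $1/(2n)$ of $\Phi$. This gives a polynomial-size circuit that accepts this fraction of $\Phi$ and rejects every unsatisfiable formula.

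Start with all satisfiable formulae of length $m$, remove those accepted, and repeat. After $2nm$ rounds fewer than $2^m\mathrm e^{-m}<1$ formulae remain. The disjunction of the circuits decides 3-SAT on length $m$. ∎

## 5 The complexity for a fixed probability

**Theorem 3.** *Fix $p\in(0,1)$. Strategy U1, with a maximum independent set as a priori solution, has ratio $p$ on all laws with identical probabilities $p$. For every $\varepsilon>0$ there is $\delta>0$ such that, unless NP ⊆ P/poly, no scheme has ratio $p+\varepsilon$ on the $\lfloor\delta n\rfloor$-wise independent laws with identical probabilities $p$.*

The first statement is immediate, since $E_S^{\mathrm{U1}}=p\,\alpha(G)\ge pR$.

For the second, we want all the satisfying assignments of a constraint to be present at once, although each vertex has probability only $p$. We attach a key to every assignment. If keys are long enough, a $p$-random set contains all the satisfying assignments for many values of the key. We then align one such value with a hidden global key.

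### 5.1 Planting inside a random set

**Lemma 5.** *Let $p\in(0,1)$, $P\subseteq\mathbb F_2^k$ and $\eta>0$. For all large $q$ there is a random pair $(B,u)$, with $B\subseteq\mathbb F_2^k\times\mathbb F_2^q$ and $u\in\mathbb F_2^q$, such that:*

- *$B$ is $p$-random;*
- *given $B$, the vector $u$ is 6-uniform;*
- *$B+(0,u)$ is within total variation distance $\eta$ of the union of $P\times\{0\}$ and a $p$-random set.*

The correction of Fourier coefficients below is in the manner of [1]. That random sets support $d$-uniform distributions is the subject of [4].

**Proof.** Let $B$ be $p$-random, put $\theta=p^{|P|}$, and define
$$h_B(w)=\theta^{-1}\,\mathbf 1[P\times\{w\}\subseteq B],\qquad w\in\mathbb F_2^q.$$
These $2^q$ random variables are independent, with mean 1 and variance at most $1/\theta$.

Consider the probability measure on pairs $(B,w)$ that has density $h_B(w)$ with respect to a $p$-random $B$ and an independent uniform $w$. Under it, $w$ is uniform and $B$ is $p$-random conditioned on containing $P\times\{w\}$. So $B+(0,w)$ has exactly the target distribution of the third item.

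Let $\ell_B$ be the part of degree at most 6 in the Fourier expansion of $h_B-1$, constant term included. Let $\lambda_B$ be the sum of the absolute values of its coefficients. Each coefficient has mean zero and variance at most $1/(\theta2^q)$. Thus
$$|\ell_B|\le\lambda_B\ \text{ pointwise},\qquad\mathbb E\lambda_B\le(q+1)^6(\theta2^q)^{-1/2}.$$
The function
$$h'_B=\frac{h_B-\ell_B+\lambda_B}{1+\lambda_B}$$
is nonnegative, has average 1, and has no Fourier coefficient of degree $1,\dots,6$. Given $B$, draw $u$ with density $h'_B$. The first two items hold.

Since $h'_B-h_B=\lambda_B-\ell_B-\lambda_Bh'_B$, the average of $|h'_B-h_B|$ over $w$ is at most $3\lambda_B$. The two measures on pairs are therefore at total variation distance at most $\frac32\mathbb E\lambda_B$. This tends to zero as $q$ grows. ∎

### 5.2 Proof of Theorem 3

Choose $0<\eta\le1/2$ with $(p+6\eta)/(1-\eta)^2\le p+\varepsilon$. By (3), choose $k$ and a 2-uniform subspace $P\subseteq\mathbb F_2^k$ with $|P|2^{-k}\le\eta$. Take $q$ from Lemma 5, and apply Fact 1 with $P$ and $\eta$.

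*The graph.* Let $K$ be the least multiple of $L$ with $\eta^2K\ge N+2m+1$. Assign to each $i\le K$ a constraint $j(i)$, using every constraint equally often. Introduce $M=\lceil\eta^2K\rceil$ new *key variables*, so that $N+M+2m\le2\eta^2K$.

Put $\delta_0=\eta^3/(5q^3)$ and $t=\lfloor\delta_0K\rfloor$. With $d=6$ and $c=M$, the left side of (4) is at most $\mathrm e/25<1/9$. By Lemma 3(a), there is a $(t,6)$-expanding family $f_1,\dots,f_K$ of $q$-tuples of key variables.

Let $G_m$ be the conflict graph of the concatenated tuples $(e_{j(i)},f_i)$. It does not depend on $\varphi$. Its order is $n=2^{k+q}K$, so $t=\lfloor\delta n\rfloor$ with $\delta=2^{-k-q}\delta_0$.

*The law.* The seed $\omega$ consists of a uniform assignment $z$ of the key variables and independent copies $(B_i,u_i)$ of the pair in Lemma 5. In cluster $i$, the present vertices are those with labels in
$$B_i+\big(b_{j(i)},\ u_i+z|_{f_i}\big). \tag{5}$$

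Condition on all the $B_i$. The $u_i$ are then independent and 6-uniform, so by Lemma 3(b) any $t$ of the vectors $u_i+z|_{f_i}$ are independent and uniform. In particular, their joint distribution does not depend on the $B_i$. Translating independent $p$-random sets by vectors independent of them gives independent $p$-random sets. Any $t$ vertices lie in at most $t$ clusters, so condition 1 of Lemma 4 holds.

From now on, condition on $z$ instead. The clusters are independent. By Lemma 5, the set (5) is within distance $\eta$ of the union of a $p$-random set and
$$(b_{j(i)}+P)\times\{z|_{f_i}\}.$$

*Satisfiable formulae.* Let $y$ satisfy at least $(1-\eta)L$ constraints. Whenever $y$ satisfies constraint $j(i)$, the vertex of $T_{(y,z)}$ in cluster $i$ is present with probability at least $1-\eta$. Condition 2 holds with $\alpha_1=(1-\eta)^2K$.

*Unsatisfiable formulae.* Fix an assignment $(y,z')$ of all $N+M$ variables. There are at most $2\eta K$ indices $i$ for which $y$ satisfies constraint $j(i)$. For the other indices, the vertices of $T_{(y,z')}$ are present independently, each with probability at most $p+\eta$. By (1),
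$$\Pr\big[|T_{(y,z')}\cap I|>(p+4\eta)K\big]\le \mathrm e^{-2\eta^2K}\le2^{-N-M-2m}.$$
Take a union bound over the $2^{N+M}$ assignments and apply Lemma 2. Since $N+M\le\eta K$, condition 3 holds with $\alpha_0=(p+5\eta)K$.

For large $m$ we have $(\alpha_0+1)/\alpha_1\le p+\varepsilon$, and Lemma 4 completes the proof. ∎

## 6 The complexity for small probabilities

### 6.1 A general construction

Keys enlarge the clusters too much to give the exact exponent when $p$ is polynomially small. We now mask the variables of the constraints themselves, after splitting them into many copies. The sampled product of constraints follows [22], and the control of degrees by sparsification follows [20].

Fix an even $d\ge6$ and a $d$-uniform proper subspace $P\subset\mathbb F_2^k$. Apply Fact 1 with $\eta=|P|2^{-k}\le1/2$. For positive integers $r$ and $c$, put
$$q=kr,\qquad Q=2^q,\qquad M=ckL,\qquad\Lambda=(2|P|)^r.$$

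**Proposition 1.** *Let $r,c,K,t$ be positive integers depending on $m$, with $Q,c,K\le m^{O(1)}$. Suppose that (4) holds and that $K\ge2^{r+3}(m+3)$, for all large $m$. Then the hypotheses of Lemma 4 can be met with*
$$p=\frac1Q,\qquad\frac{KQ}2\le n\le KQ,\qquad\frac{\alpha_0+1}{\alpha_1}\le\frac{96\Lambda^2}Q+\frac{32\Lambda M}K, \tag{6}$$
*and with $G_m$ of maximum degree at most $Q(1+2^{r+5}q^2K/M)$.*

**Proof.** *The graph.* Replace each variable that occurs in $L_x$ constraints by $cL_x$ copies. This gives a set $Y$ of $M$ variables.

Independently for each $i\le K$, draw $r$ constraints uniformly and independently. Concatenate their tuples, and replace each occurrence of a variable by an independent uniform copy. This defines $f_i\in Y^q$. Let $\beta_i\in\mathbb F_2^q$ be the concatenation of the corresponding vectors $b_j$. Only $\beta_i$ depends on $\varphi$. We say that $y\in\mathbb F_2^Y$ *satisfies $i$* if $y|_{f_i}\in\beta_i+P^r$.

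Each of the following four properties fails with probability at most $1/8$.

**(a)** *The family is $(t,d)$-expanding.* Condition on the constraints drawn and apply Lemma 3(a).

**(b)** *For every satisfiable $\varphi$, some $y$ satisfies at least $K/2^{r+1}$ indices.* Take an assignment satisfying at least half of the constraints, and give each copy the value of its variable. The indices are satisfied independently, with probability at least $2^{-r}$. By (1), the failure probability for one formula is at most $\mathrm e^{-m-3}$, and there are at most $2^m$ formulae.

**(c)** *For every unsatisfiable $\varphi$, every $y$ satisfies at most $6\Lambda K/Q+M+m+3$ indices.* Fix $y$. Reading one random copy of each variable turns $y$ into a random assignment of the original variables. Since the variables of a constraint are distinct, a random constraint on random copies is satisfied with probability at most $2|P|2^{-k}$. Each index is thus satisfied with probability at most $\Lambda/Q$, independently. Apply (1) and a union bound over the at most $2^{m+M}$ pairs $(\varphi,y)$.

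**(d)** *At most $K/2^{r+2}$ tuples share a variable with more than $2^{r+5}q^2K/M$ other tuples.* A given copy lies in a given tuple with probability at most $r/(cL)=q/M$. So a tuple meets at most $q^2K/M$ others on average. Apply Markov's inequality twice.

Fix tuples with all four properties and discard those counted in (d). Properties (a) and (c) survive, and (b) survives with $K/2^{r+2}$ in place of $K/2^{r+1}$. Let $G_m$ be the conflict graph of the remaining tuples. Its order and degree are as claimed.

*The law.* The seed contains a uniform $z\in\mathbb F_2^Y$. Independently for each $i$, it also contains:

- a $(1/Q)$-random set $B_i\subseteq\mathbb F_2^q$;
- a uniform element $w_i$ of $B_i$, with $w_i=0$ if $B_i$ is empty;
- an independent uniform element $u_i$ of $P^r$.

In cluster $i$, the present vertices are those with labels in
$$B_i+w_i+\beta_i+u_i+z|_{f_i}.$$
The subspace $P^r$ is $d$-uniform. Given all the pairs $(B_i,w_i)$, Lemma 3(b) shows that any $t$ of the translation vectors are independent and uniform. As in Section 5.2, condition 1 follows.

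For every $y$, the vertex of $T_{y+z}$ in cluster $i$ is present if and only if
$$y|_{f_i}+\beta_i+u_i\in B_i+w_i. \tag{7}$$

*Satisfiable formulae.* Take $y$ from (b). If $y$ satisfies $i$, the left side of (7) is zero with probability $|P|^{-r}$. Independently, the right side contains zero with probability $\Pr[B_i\ne\emptyset]\ge1/2$. Condition 2 therefore holds with $\alpha_1=K/(8\Lambda)$.

*Unsatisfiable formulae.* Condition on $z$ and all the $u_i$, and fix $y$. If $y$ does not satisfy $i$, the left side of (7) is a fixed nonzero vector. Given $w_i$ and $|B_i|\ge1$, the other elements of $B_i$ form a uniform subset of the remaining $Q-1$ vectors. So (7) has probability
$$\frac{\mathbb E(|B_i|-1)_+}{Q-1}=\frac{1-\Pr[B_i\neq\emptyset]}{Q-1}\le\frac1Q.$$
These events are independent for different $i$. By (1), more than $6K/Q+M+2m$ of them occur with probability at most $2^{-M-2m}$.

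Take a union bound over $y$, add the indices allowed by (c), and apply Lemma 2. Condition 3 holds with
$$\alpha_0=12\Lambda K/Q+3M+3m+3.$$
Since $M\ge6m$, we have $\alpha_0+1\le12\Lambda K/Q+4M$ for large $m$. This gives (6). ∎

### 6.2 In general graphs

**Theorem 4.** *Fix $\pi>0$ and $\tau\ge0$ with $\pi+\tau<1$, and put $\gamma=\min\{\pi,1-\pi-\tau\}$. Let $\varepsilon>0$. Unless NP ⊆ P/poly, no scheme has ratio $n^{-\gamma+\varepsilon}$ on the $\lceil n^\tau\rceil$-wise independent laws with identical probabilities $p\in[n^{-\pi}/2,\,2n^{-\pi}]$.*

*In particular, taking $\pi=(1-\tau)/2$, no scheme has ratio $n^{-(1-\tau)/2+\varepsilon}$ on all $\lceil n^\tau\rceil$-wise independent laws.*

**Proof.** Choose $\xi>0$ with $3\xi<\min\{\varepsilon,\gamma\}$, and an even $d\ge6$ with $\xi d\ge4$. By (3), choose $k$ and a $d$-uniform subspace $P$ with $2|P|\le2^{\xi k}$. Then $\Lambda\le Q^\xi$.

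Let $r$ be the least positive integer with $Q^\xi\ge kL$, and set
$$K=\lceil Q^{1/\pi-1}\rceil,\qquad\nu=KQ,\qquad t=\lceil\nu^\tau\rceil,\qquad c=t\lceil\nu^\xi\rceil.$$
All these numbers are polynomially bounded in $m$. Also $(\nu/2)^\pi\le Q\le\nu^\pi$, so $K\ge\nu^{1-\pi}\ge\nu^\gamma$.

The left side of (4) is at most $\mathrm e\nu q^d\nu^{-2}$, which tends to zero. Since $2^r\le\Lambda\le\nu^\xi$ and $m\le L\le\nu^\xi$, we have $K\ge2^{r+3}(m+3)$ for large $m$. So Proposition 1 applies.

The order $n$ lies between $Q^{1/\pi}/2$ and $2Q^{1/\pi}$. Hence $p=1/Q$ is in the stated interval, and $t\ge\lceil n^\tau\rceil$. Finally $M\le4\nu^{\tau+2\xi}$, so (6) gives
$$\frac{\alpha_0+1}{\alpha_1}=O\big(\nu^{2\xi-\pi}+\nu^{3\xi-(1-\pi-\tau)}\big)=O(n^{-\gamma+3\xi}).$$
This is less than $n^{-\gamma+\varepsilon}$ for large $m$, and Lemma 4 concludes. ∎

For $\tau>0$, Theorem 2 gives ratio $\Omega(n^{-\gamma}/\ln^2n)$ on the same instances. The exponent $\gamma$ is therefore exact.

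### 6.3 In bounded-degree graphs

**Theorem 5.** *Let $\Delta$ be a sufficiently large constant and let $0\le\tau<1$. Unless NP ⊆ P/poly, no scheme has ratio $(\ln\Delta)^{14}/\sqrt\Delta$ on graphs of maximum degree at most $\Delta$ with $\lceil n^\tau\rceil$-wise independent laws and identical probabilities.*

**Proof.** Let $k$ be the largest integer with $65k^24^k\le\Delta$. Take $d=6$, $r=1$, and $P$ as in (3). Choose a positive integer $\ell$ with $\ell>\tau(\ell+2)$, and put
$$t=L^\ell,\qquad c=L^{\ell+1},\qquad K=QM.$$
The left side of (4) equals $\mathrm eQk^7/L$, which tends to zero. The condition on $K$ also holds for large $m$, so Proposition 1 applies.

The maximum degree is at most $Q(1+64k^2Q)\le\Delta$. Since $n=O(L^{\ell+2})$, we have $t\ge\lceil n^\tau\rceil$ for large $m$. By (6),
$$\frac{\alpha_0+1}{\alpha_1}\le\frac{128\Lambda^2}Q=O\Big(\frac{k^{12}}{2^k}\Big)=O\Big(\frac{\ln^{13}\Delta}{\sqrt\Delta}\Big),$$
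with absolute constants. Lemma 4 concludes. ∎

For $t\ge2$ and identical probabilities, Theorem 2 gives the nearly matching ratio $1/(1+\sqrt\Delta)$, because $\min\{1/p,1+p\Delta\}\le1+\sqrt\Delta$.

**Remark 2.** In Lemma 4, the law that defeats a scheme may depend on the scheme. If there are one-way functions secure against polynomial-size circuits, the laws can be fixed in advance.

Indeed, take a length-doubling pseudorandom generator [15]. Let $\varphi_x$ be a formula, of length depending only on $|x|$, that is satisfiable exactly when $x$ is in the range of the generator. Use the law of $I(\varphi_x,\omega)$ for pseudorandom $x$. This law satisfies condition 1 and has $R\ge\alpha_1$. For truly random $x$, any strategy returns at most $\alpha_0+o(1)$ vertices on average. With $\omega$ and the coins fixed, the size of its output is computed from $x$ by a polynomial-size circuit. So the same bound holds for pseudorandom $x$.

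## 7 Conclusions

We have compared a priori optimization with reoptimization over all polynomial modification strategies. Table 1 collects the results. In its first and last rows, a strategy of Murat and Paschos is already essentially optimal.

**Table 1.** Ratios with respect to reoptimization. Here $0<\tau<1$, $0<\pi<1-\tau$ and $\gamma=\min\{\pi,1-\pi-\tau\}$. The last column assumes NP ⊄ P/poly.

| Laws | Probabilities | Achieved | Not achievable by any scheme |
|---|---|---|---|
| arbitrary | arbitrary | $1/(2\sqrt n)$, by U2 | $n^{-1/2+\varepsilon}$ |
| $n^\tau$-wise independent | arbitrary | $n^{-(1-\tau)/2}/(13\ln^2n)$, by U6 | $n^{-(1-\tau)/2+\varepsilon}$ |
| $n^\tau$-wise independent | identical, $\Theta(n^{-\pi})$ | $\Omega(n^{-\gamma}/\ln^2n)$, by U6 | $n^{-\gamma+\varepsilon}$ |
| $n^\tau$-wise independent, large constant degree bound $\Delta$ | identical | $1/(1+\sqrt\Delta)$, by U6 | $(\ln\Delta)^{14}/\sqrt\Delta$ |
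| $\delta n$-wise independent, $\delta=\delta(p,\varepsilon)$ | identical, fixed $p$ | $p$, by U1 | $p+\varepsilon$ |

We have proved no negative result for fully independent presence. Our reductions need a law that varies with the formula, whereas a product law is determined by its probabilities. Theorem 2, whose logarithmic factors we have not optimized, rules out any polynomial-factor hardness in that case. Whether U1 remains optimal for a fixed $p$ when $\delta n$ is replaced by $n$ in Theorem 3 is left open.

## References

[1] N. Alon, O. Goldreich, Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.* 88, 2003.

[2] N. Alon, V. Rödl. Sharp bounds for some multicolor Ramsey numbers. *Combinatorica* 25, 2005.

[3] P. Austrin, J. Brown-Cohen, J. Håstad. Optimal inapproximability with universal factor graphs. *ACM Trans. Algorithms* 21(3), 2025.

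[4] P. Austrin, J. Håstad. Randomly supported independence and resistance. *SIAM J. Comput.* 40, 2011.

[5] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, T. Roughgarden. Sketching valuation functions. *SODA*, 2012.

[6] S. Benabbas, K. Georgiou, A. Magen, M. Tulsiani. SDP gaps from pairwise independence. *Theory Comput.* 8, 2012.

[7] D. Bertsimas, P. Jaillet, A. Odoni. A priori optimization. *Oper. Res.* 38, 1990.

[8] E. Blais, C. Seth. Testing graph properties with the container method. *FOCS*, 2023.

[9] I. Caragiannis, N. Gravin, P. Lu, Z. Wang. Relaxing the independence assumption in sequential posted pricing, prophet inequality, and random bipartite matching. *WINE*, 2021.

[10] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM* 63, 2016.

[11] S. Dughmi, Y. H. Kalayci, N. Patel. Limitations of stochastic selection with pairwise independent priors. arXiv:2310.05240.

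[12] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM* 43, 1996.

[13] U. Feige, S. Jozeph. Universal factor graphs. *ICALP*, 2012.

[14] J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. *Acta Math.* 182, 1999.

[15] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28, 1999.

[16] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.

[17] E. Mossel, A. Shpilka, L. Trevisan. On ε-biased generators in NC⁰. *Random Structures Algorithms* 29, 2006.

[18] C. Murat, V. Paschos. A priori optimization for the probabilistic maximum independent set problem. Cahier du LAMSADE 166, 2000.

[19] A. Rubinstein. Beyond matroids: secretary problem and prophet inequality with general constraints. *STOC*, 2016.

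[20] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.

[21] H. Zhang. Tight bounds for downward-closed prophet and secretary problems. arXiv:2611.16880.

[22] D. Zuckerman. On unapproximable versions of NP-complete problems. *SIAM J. Comput.* 25, 1996.

[23] S. Abdallah, D. Wajc. Price of ignorance in pairwise-independent prophet inequalities. arXiv:2612.01408.
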